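# Asymmetric k-Center is NP-Hard to Approximate Below log\* n − 3, and Approximable Within log\* n + 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The Asymmetric k-Center problem asks for k centers among n points, under distances that obey the directed triangle inequality, minimizing the largest distance from the centers to a point. Chuzhoy et al. ruled out approximation ratio log\* n − α, for an unspecified constant α, assuming NP ⊄ DTIME(n^{log log n}).

We prove that every ratio smaller than **log\* n − 3** is NP-hard to achieve. The reduction is deterministic and produces an almost linear number of points. Under the Exponential Time Hypothesis, the same bound therefore holds against algorithms running in time 2^{n^{1−ε}}, for every fixed ε > 0. We also give a polynomial-time algorithm with ratio **log\* n + 1**. Thus, unless P = NP, the approximation threshold lies within 2 of log\* n − 1.

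## 1. INTRODUCTION

An instance of Asymmetric k-Center consists of an integer k, a set V of n points, and nonnegative distances satisfying c(v,v) = 0 and c(u,w) ≤ c(u,v) + c(v,w). A solution is a set S of at most k centers. The objective is to minimize its covering radius
$$\max_{v\in V}\ \min_{u\in S} c(u,v).$$

We write log for the base 2 logarithm. Let tow(0) = 1 and tow(j+1) = 2^{tow(j)}, so that tow(4) = 65536. Then log\* n is the least j with n ≤ tow(j).

Panigrahy and Vishwanathan [16] gave an O(log\* n)-approximation, and Archer [2] an O(log\* k)-approximation. Halperin, Kortsarz and Krauthgamer [9] excluded ratio ¼ log\* n unless NP ⊆ DTIME(n^{log log log n}). The strongest published lower bound that we know of is due to Chuzhoy, Guha, Halperin, Khanna, Kortsarz and Naor [3], with a journal version joint with Krauthgamer [4]. It excludes ratio log\* n − α, for some constant α, unless NP ⊆ DTIME(n^{log log n}).

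The constant α in that proof is inherited from the PCP and parallel repetition theorems, and it is not evaluated. It has real weight: lowering α by one means obtaining the same gap from layers whose relative sizes are exponentially smaller.

### 1.1 Our results

Our main result is a reduction from 3SAT whose gap does not depend on any PCP constant. For every fixed ε > 0, it maps a sufficiently large formula with ℓ clauses to an instance with about ℓ^{1+ε} points. The optimal radius is 1 if the formula is satisfiable, and log\* n − 3 otherwise. We obtain the following.

- Unless P = NP, no polynomial-time algorithm has ratio smaller than log\* n − 3 for all large n (Theorem 3.2).
- Under the Exponential Time Hypothesis (ETH), no deterministic algorithm running in time 2^{n^{1−ε}} has such a ratio, for any fixed ε > 0 (Theorem 3.2).
- Ratio log\* n + 1 is achievable in deterministic polynomial time, and ratio log\* n − 4 is achievable for large n in time 2^{o(n)} (Theorem 4.1).

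By the last item, the hardness factor cannot be raised by more than 4 unless P = NP, and the time lower bound cannot be raised to 2^{Ω(n)}. The leading coefficient 1 in the upper bound is already attainable by the methods of [16, 2]. Our contribution there is the additive term. We do not determine the exact threshold inside the remaining window.

### 1.2 Techniques

We keep the layered architecture of [3, 9]. Consecutive layers form a hypergraph cover instance, and the hyperedges of one instance serve as the vertices of the next. Each instance has a gap parameter D, and its ratio of hyperedges to vertices dictates the next value of D. The additive constant is thus decided by these ratios in the first few layers. Even optimal inapproximability factors for hypergraph cover [13] do not by themselves control them.

For the first layers we construct instances with at most D^{10D} hyperedges per vertex. We start from a four-query test of the kind used by Håstad [10] and Holmerin [11], and expand every query into a block of biased sets. In a no-instance, a set of weight μ then contains almost a μ^d fraction of the resulting d-tuples. This density guarantee lets us sparsify with expanders, which removes all PCP constants from the ratio. For earlier hardness results on sparse hypergraphs, see [8].

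Long codes are too large for the last layers. There we use the "simple construction" of Dinur, Guruswami and Khot [6], with a pairwise independent family in place of the long code, on top of the Moshkovitz–Raz PCP [15]. Substituting a Hadamard-type code for the long code is a familiar device; see, e.g., [14].

We change the layered graph in two more ways. Its first layer consists of the literals of a bounded-occurrence formula, which lets the recursion begin at D = 600. Also, we match the sizes of consecutive layers by rounding, where [3] multiplies the sizes of all the instances. This keeps the number of points almost linear.

The algorithm follows the center-capturing and recursive covering scheme of [16]. Like [16, 2], it exploits the fact that, once no center can be captured, distant points are close to several optimal centers. We use a stronger capturing rule and a final phase that costs only three units of radius.

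**Organization.** Section 2 constructs the hypergraph instances. Section 3 gives the reduction to Asymmetric k-Center. Section 4 presents the algorithm.

## 2. SPARSE GAP INSTANCES FOR HYPERGRAPH COVER

Throughout, φ is a 3CNF formula with ℓ clauses. It is a *yes-instance* if it is satisfiable, and a *no-instance* otherwise. All constructions are deterministic. Hyperedges are nonempty and may be repeated. A *cover* is a vertex set that meets every hyperedge. A set is *independent* if it contains no hyperedge.

A hypergraph with M vertices and N hyperedges is a **D-gap instance** for φ if the following hold.

- If φ is a yes-instance, some cover has at most M/D vertices.
- If φ is a no-instance, every cover has at least (1 − 1/D)M vertices.

**Theorem 2.1.** *There is an integer β ≥ 3 for which the following hold.*

*(a) For every fixed integer D ≥ 600, one can construct in polynomial time a D-gap instance with $M\le \ell^{1+o(1)}$ and $N\le D^{10D}M$.*

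*(b) Given φ and an integer D ≥ 600, one can construct in time $\mathrm{poly}(\ell,2^{D^\beta})$ a D-gap instance with $M\le \ell^{1+o(1)}2^{D^\beta}$ and $N\le 2^{D^\beta}M$.*

### 2.1 Paired constraint systems

A Label Cover instance is a bipartite multigraph with a map π_e : R → Σ on every edge e. Left vertices receive labels from R and right vertices receive labels from Σ. An edge e is satisfied when π_e maps the label of its left endpoint to the label of its right endpoint. We need two known results.

**Theorem 2.2 ([15]).** *Given φ and η ∈ (0,1/2], where η may depend on ℓ, one can construct a Label Cover instance with at most $\ell^{1+o(1)}\mathrm{poly}(1/\eta)$ edges and alphabets of size at most $2^{\mathrm{poly}(1/\eta)}$, in time polynomial in these bounds. For a yes-instance all edges can be satisfied. For a no-instance at most an η fraction can be satisfied.*

**Theorem 2.3 ([1, Theorem 1.3]).** *For every fixed even K ≥ 4 there is an n₀(K) with the following property. On any number of vertices that is at least n₀(K), one can construct in polynomial time a K-regular graph whose nontrivial eigenvalues have absolute value at most 2√K.*

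We call these graphs *expanders*. For K = 8 the eigenvalue bound is less than 6. Hence the normalized nontrivial eigenvalues are at most 3/4 in absolute value, and every cut has at least as many edges as its smaller side has vertices.

A *paired system* consists of a set X and a list Φ of constraints (x,x′,π,π′), with x,x′ ∈ X and π,π′ : R → Σ. Two labelings σ,σ′ : X → R satisfy such a constraint if π(σ(x)) = π′(σ′(x′)). The next lemma is an expander degree reduction in the spirit of [15, 7].

**Lemma 2.1.** *Given φ and η ∈ (0,1/2], one can construct in time $\mathrm{poly}(\ell,2^{\mathrm{poly}(1/\eta)})$ a paired system such that:*

1. *$|X|\le\ell^{1+o(1)}\mathrm{poly}(1/\eta)$, and |R|, |Σ| and |Φ|/|X| are at most $2^{\mathrm{poly}(1/\eta)}$.*
2. *In a random constraint, each of x and x′ is uniform in X. For every ψ : X → [0,1] we have E[ψ(x)ψ(x′)] ≥ (Eψ)² − η.*
3. *For a yes-instance, some pair with σ = σ′ satisfies all constraints.*
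4. *For a no-instance, no pair σ,σ′ satisfies more than an η fraction of them.*

*Proof.* Apply Theorem 2.2 with error η/2, and repeat every edge n₀(8) times. Let X be the resulting set of edges. Put λ = η/(2|R|+2), and let t be least with (3/4)^t ≤ λ.

Partition X by left endpoints and place an 8-regular expander on each class. Let P be the t-step random walk operator of this graph, and let P̄ be the operator that averages over each class. Define Q and Q̄ likewise for right endpoints. All four operators are symmetric and doubly stochastic. With the uniform probability measure on X, the L₂ operator norms of P − P̄ and Q − Q̄ are at most λ.

Consider all walks consisting of a P-walk from x to e, a Q-walk from e to e′, and a P-walk from e′ to x′. For each, create the constraint (x,x′,π_e,π_{e′}). Then |Φ|/|X| = 8^{3t} = poly(|R|/η), which gives item 1. Both endpoints are uniform, and
$$\mathbb E[\psi(x)\psi(x')]=\langle P\psi,QP\psi\rangle\ge\|\bar QP\psi\|_2^2-\lambda\ge(\mathbb E\psi)^2-\lambda .$$
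This gives item 2. For item 3, give each x the label of its left endpoint in a satisfying labeling.

For item 4, let 1_a be the indicator of σ^{−1}(a), and put
$$g_b(e)=\sum_{a:\ \pi_e(a)=b}(P1_a)(e)\qquad(b\in\Sigma).$$
Define g′_b from σ′ in the same way. These functions are nonnegative, and ∑_b g_b = ∑_b g′_b = 1. The fraction of satisfied constraints is ∑_b ⟨g_b, Qg′_b⟩.

Replacing Q by Q̄ changes this sum by at most λ∑_b ‖g_b‖₂‖g′_b‖₂ ≤ λ. Next replace P by P̄ in the definition of g_b. Since 0 ≤ Q̄g′_b ≤ 1, this changes the sum by at most ∑_a ‖(P − P̄)1_a‖₁ ≤ |R|λ.

The resulting sum is the expected value of a random Label Cover labeling. In this labeling, independently, each left vertex takes label a with probability equal to the value of P̄1_a on its class, and each right vertex takes label b with probability equal to the value of Q̄g′_b on its class. So the satisfied fraction is at most η/2 + (|R|+1)λ = η. ∎

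### 2.2 A test with a density guarantee

Fix D ≥ 600, and set
$$s=\lfloor 3D/4\rfloor,\qquad d=4s\le 3D,\qquad \tau=D^{-11D}.$$
Given a list 𝒯 of d-tuples of vertices, a *slot* is a pair (T,i) with T ∈ 𝒯 and i ∈ [d]. This slot *holds* the vertex T_i. The *weight* of a vertex is the fraction of slots that hold it.

**Lemma 2.2.** *One can construct in polynomial time a list 𝒯 of at most $\ell^{1+o(1)}$ d-tuples such that:*

- *For a yes-instance, some vertex set of weight 1/(D+1) meets all but at most a 2τ fraction of the tuples.*
- *For a no-instance, every [0,1]-valued function f on the vertices, with weighted mean μ, satisfies*
$$\mathbb E_{T\in\mathcal T}\prod_{i=1}^d f(T_i)\ \ge\ \mu^d-\tau .$$

*Proof.* Apply Lemma 2.1 with η = τ³. The vertices are the pairs (x,A) with x ∈ X and A ⊆ R. We identify subsets of R with vectors in 𝔽₂^R. A *biased set* contains each label independently with probability 1/(D+1).

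We first define a distribution ν on tuples (A₁,…,A_s,Z). Let A₁,…,A_s be independent biased sets. Since s ≥ 0.7(D+1), a label belongs to their union with some probability θ ≥ 1 − e^{−0.7} > 1/2. Put each label of the union into Z independently with probability 1/(2θ). Then Z is uniform in 𝔽₂^R, and Z ⊆ A₁ ∪ … ∪ A_s.

A random d-tuple is generated as follows.

1. Choose a random constraint (x,x′,π,π′).
2. Independently choose uniform w ∈ 𝔽₂^Σ and Z₁,Z₃ ∈ 𝔽₂^R. Choose ξ,ξ′ ∈ 𝔽₂^R with independent coordinates, each equal to 1 with probability τ. Set
$$Z_2=Z_1+w\circ\pi+\xi,\qquad Z_4=Z_3+w\circ\pi'+\mathbf 1+\xi'.$$
3. Independently for j = 1,…,4, draw (A_{j1},…,A_{js}) from ν conditioned on Z = Z_j.
4. Output the vertices (x,A_{ji}) for j = 1,2 and (x′,A_{ji}) for j = 3,4, where i ranges over [s].

The alphabets have constant size. Given the constraint, all probabilities are therefore rational with a common denominator that depends only on D. So a list of O(|Φ|) tuples represents the distribution exactly.

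Given the constraint, each Z_j is uniform, so each A_{ji} is a biased set. The weight distribution is thus that of a uniform x together with an independent biased set.

*Yes-instance.* Let σ satisfy all constraints, and take the vertices (x,A) with σ(x) ∈ A. Their weight is 1/(D+1). Write a = σ(x) and a′ = σ(x′). With probability at least 1 − 2τ we have ξ(a) = ξ′(a′) = 0, and then
$$Z_1(a)+Z_2(a)+Z_3(a')+Z_4(a')=1 .$$
In that case some Z_j contains its label, and so does one of the sets A_{ji}. The tuple is therefore met.

*No-instance.* Let μ_x be the mean of f(x,A) over a biased set A, and define
$$F_x(Z)=\mathbb E_\nu\Big[\prod_{i=1}^s f(x,A_i)\ \Big|\ Z\Big].$$
This function takes values in [0,1]. Since the A_i are independent under ν, its mean is $\widehat F_x(\emptyset)=\mu_x^s$.

For α ⊆ R, let π_⊕(α) be the set of labels in Σ with an odd number of preimages in α. For a fixed constraint, the expectation of ∏ f(T_i) equals E[F_x(Z₁)F_x(Z₂)F_{x′}(Z₃)F_{x′}(Z₄)]. By Fourier expansion this is
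$$\sum_{\alpha,\gamma:\ \pi_\oplus(\alpha)=\pi'_\oplus(\gamma)}(-1)^{|\gamma|}(1-2\tau)^{|\alpha|+|\gamma|}\,\widehat F_x(\alpha)^2\,\widehat F_{x'}(\gamma)^2. \tag{1}$$

The term α = γ = ∅ is $\mu_x^{2s}\mu_{x'}^{2s}$. By item 2 of Lemma 2.1 and convexity, its average over the constraints is at least μ^{4s} − η.

A term of (1) can be negative only when |γ| is odd. Then π′_⊕(γ) is nonempty, so some a ∈ α and a′ ∈ γ have π(a) = π′(a′). Moreover,
$$(1-2\tau)^{|\alpha|+|\gamma|}\le \frac1{4\tau^2|\alpha||\gamma|}.$$

Define σ(x) by choosing α with probability $\widehat F_x(\alpha)^2$ and then a uniform element of α. These probabilities sum to at most 1 by Parseval's identity. Use an arbitrary label if no nonempty set is chosen. Define σ′ independently in the same way.

A constraint is satisfied with probability at least the sum of $\widehat F_x(\alpha)^2\widehat F_{x'}(\gamma)^2/(|\alpha||\gamma|)$ over its negative terms. By item 4 of Lemma 2.1, the negative terms thus have total magnitude at most η/(4τ²) on average. The average of (1) is at least μ^d − τ³ − τ/4 ≥ μ^d − τ. ∎

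### 2.3 Sparsification

*Proof of Theorem 2.1(a).* Put ρ = D^{−d} and K = 64d²/ρ². Note that τ ≤ ρ/4.

A *box* is a product B₁ × … × B_d of subsets of [K]. There is a list 𝓑 of 2dK/ρ points of [K]^d that meets every box of density at least ρ/2. Indeed, a random list misses a given such box with probability at most e^{−dK}, and there are at most 2^{dK} boxes. As D is fixed, we find 𝓑 by exhaustive search.

Take the list of Lemma 2.2 and repeat it n₀(K) times. For every vertex v, place a K-regular expander on the slots holding v. Its normalized nontrivial eigenvalues have absolute value at most λ = 2/√K = ρ/(4d).

The vertices of our hypergraph are the slots, so M = d|𝒯| ≤ ℓ^{1+o(1)}. For every T ∈ 𝒯 and (b₁,…,b_d) ∈ 𝓑, create the hyperedge that consists of the b_i-th neighbor of (T,i), for i = 1,…,d. Then
$$N/M=2K/\rho=128d^2D^{3d}\le 1152\,D^{9D+2}\le D^{10D}.$$

For a yes-instance, take all slots holding a vertex of the set given by Lemma 2.2. Neighboring slots hold the same vertex, so at most 2τN hyperedges are missed. Adding one slot from each gives a cover of size at most
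$$\frac M{D+1}+2D^{-D}M\le \frac MD .$$

For a no-instance, let I be any set of at least M/D slots. Let f(v) be the fraction of the slots holding v that lie in I. The weighted mean of f is at least 1/D.

Let g(T,i) be the fraction of the neighbors of (T,i) that lie in I. By the eigenvalue bound, (g(T,i) − f(T_i))² has mean at most λ² over each expander. Hence |g(T,i) − f(T_i)| has mean at most λ over all slots, and
$$\mathbb E_T\prod_i g(T,i)\ \ge\ \mathbb E_T\prod_i f(T_i)-d\lambda\ \ge\ \rho-\tau-\rho/4\ \ge\ \rho/2 .$$

So for some T, the indices of the neighbors lying in I form a box of density at least ρ/2. The list 𝓑 meets this box, and hence I contains a hyperedge. Every independent set thus has fewer than M/D slots, as required. ∎

### 2.4 Growing values of D

*Proof of Theorem 2.1(b).* Apply Lemma 2.1 with η = 1/(4096D⁶). Let q be the power of two with D ≤ q < 2D. Embed R in the smallest field 𝔽 of characteristic two with |𝔽| ≥ max(|R|,q), and fix a subset 𝔽₀ of size |𝔽|/q.

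Let 𝒜 be the list of sets {a ∈ R : ua + w ∈ 𝔽₀}, indexed by (u,w) ∈ 𝔽². A random member of 𝒜 contains each label with probability 1/q, and these events are pairwise independent. Put t = ⌈2q ln(2|R|)⌉, which is at most poly(D).

The vertex set is X × 𝒜. For each constraint (x,x′,π,π′), and all A₁,…,A_t,A′₁,…,A′_t ∈ 𝒜 with
$$\pi\Big(R\setminus\bigcup_iA_i\Big)\ \cap\ \pi'\Big(R\setminus\bigcup_iA'_i\Big)=\emptyset, \tag{2}$$
create the hyperedge consisting of all the vertices (x,A_i) and (x′,A′_i). Repetitions among the sets are allowed.

We have |𝒜| ≤ 2^{poly(D)} and N ≤ |Φ||𝒜|^{2t}. The bounds on size and time follow for a large enough β.

For a yes-instance with satisfying labeling σ, take the vertices (x,A) with σ(x) ∈ A. They form a 1/q ≤ 1/D fraction of all vertices. If they missed a hyperedge, the label π(σ(x)) = π′(σ(x′)) would contradict (2).

For a no-instance, suppose that I is independent and |I| ≥ M/D. Call x *good* if (x,A) ∈ I for at least a 1/(2D) fraction of 𝒜. At least a 1/(2D) fraction of X is good. By Lemma 2.1, both endpoints are good in at least a 1/(4D²) − η ≥ 1/(8D²) fraction of the constraints.

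If L ⊆ R and |L| > 16D², Chebyshev's inequality gives
$$\Pr_{A\in\mathcal A}\Big[|A\cap L|<\frac{|L|}{2q}\Big]\le\frac{4q}{|L|}<\frac1{2D}.$$
So for good x, some A with (x,A) ∈ I contains at least a 1/(2q) fraction of L.

Start with L = R, and remove such sets for as long as |L| > 16D². This takes at most t steps. Padding with arbitrary sets A for which (x,A) ∈ I, we obtain t vertices (x,A_i) ∈ I such that L_x = R ∖ ⋃A_i has at most 16D² labels.

Consider a constraint with both endpoints good. Since I is independent, (2) fails for the chosen sets, so π(L_x) meets π′(L_{x′}). Choose σ(x) and σ′(x) independently and uniformly from L_x, whenever this set is defined and nonempty. The expected fraction of satisfied constraints is at least
$$\frac1{8D^2}\cdot\frac1{(16D^2)^2}=\frac1{2048D^6}>\eta,$$
a contradiction. ∎

**Corollary 2.1.** *In a D-gap instance for a no-instance φ, every vertex set U contains at least |U| − M/D hyperedges.*

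*Proof.* The complement of U, together with one vertex from each hyperedge inside U, is a cover. It therefore has at least M − M/D vertices. ∎

## 3. HARDNESS OF ASYMMETRIC k-CENTER

### The first two layers

Put δ = 10^{−4}. We use the almost linear form of Håstad's theorem on linear equations.

**Theorem 3.1 ([10, 15]).** *One can map φ in polynomial time to at most $\ell^{1+o(1)}$ linear equations over 𝔽₂, each with three variables. For a yes-instance, at least a 1 − δ fraction of them can be satisfied. For a no-instance, at most a 1/2 + δ fraction can be satisfied.*

Repeat all the equations equally often, and at least n₀(8) times. Let m be the resulting number of equations. We fix m below.

We apply the expander replacement of Papadimitriou and Yannakakis [17] to obtain a CNF formula Ψ. Each of the 3m variable occurrences becomes a separate Boolean variable, called a *copy*. Every equation is expressed by four clauses on its three copies, one excluding each violating assignment. On the copies of each original variable, place an 8-regular expander. For every copy z and every neighbor z′ of z, add the clause ¬z ∨ z′. In total Ψ has 4m + 24m = 28m clauses.

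**Lemma 3.1.** *For a yes-instance, some assignment violates at most δm clauses of Ψ. For a no-instance, consider any set of at most 3m + y literals that includes a literal of every copy. At least (1/2 − δ)m − 9y clauses contain no literal of this set.*

*Proof.* For a yes-instance, give every copy the value of its variable in a best assignment to the equations. Each violated equation contributes exactly one violated clause.

For a no-instance, first consider an assignment to the copies. In each expander, the number of violated implications equals the number of edges between true and false copies. This is at least the number of copies in the minority. Switching all minority copies gives a consistent assignment, and each switch affects only one equation. The original assignment therefore violates at least (1/2 − δ)m clauses.

The given set consists of the true literals of an assignment and at most y further literals. A literal occurs in eight implications and in clauses of just one equation. The assignment violates at most one clause of that equation. So each further literal belongs to at most nine violated clauses. ∎

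### The reduction

Fix a rational ε ∈ (0,1), assume that ℓ is sufficiently large, and set
$$n=\lceil \ell^{1+\varepsilon}\rceil,\qquad h=\log^*n-4 .$$
The gap parameters are
$$D_2=600,\qquad D_3=2^{56000},\qquad D_4=2^{2^{57000}},\qquad D_{i+1}=2^{D_i^{\,i}}\quad(i\ge4).$$

For 2 ≤ i ≤ h, let 𝓗_i be a D_i-gap instance for φ, with M_i vertices and N_i hyperedges. For i ≤ β we obtain it from Theorem 2.1(a), which is thus invoked for only a fixed finite set of values of D. For i > β we use Theorem 2.1(b).

Let W = max_i M_i. In constructing Ψ, use the least admissible number of repetitions for which δm ≥ hW.

We build a digraph with layers V₁,…,V_{h+1}.

- V₁ consists of the 6m literals of Ψ. The two literals of each copy have arcs to each other.
- V₂ consists of the 28m clauses. Each clause receives arcs from its literals.
- For i = 2,…,h, place ⌊|V_i|/M_i⌋ disjoint replicas of 𝓗_i on V_i. Fewer than W vertices of V_i remain unused. The layer V_{i+1} has a vertex for each hyperedge of each replica, and this vertex receives arcs from the members of the hyperedge.

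Arcs from one layer to the next are called *forward*. We show below that the layers have at most n vertices in total. Add dummy vertices to reach exactly n. Each dummy receives arcs from both literals of one fixed copy and has no outgoing arcs.

Finally, let
$$c(u,v)=\min\{\operatorname{dist}(u,v),\,h+1\},\qquad k=3m+\lfloor 0.0493\,m\rfloor,$$
where dist is the shortest-path distance. Truncation preserves the triangle inequality.

**Proposition 3.1.** *For 2 ≤ i ≤ h we have $N_i/M_i\le D_{i+1}/(20D_i)$. For i ≥ 4 we have $\log D_i\le \mathrm{tow}(i+1)/i^2$.*

*Proof.* When Theorem 2.1(a) is used, it suffices to check that
$$\log 20+(10D_i+1)\log D_i\le\log D_{i+1}.$$

- For i = 2, the left side is less than 5 + 6001 · 9.23 < 56000.
- For i = 3, it is less than 2^{20}D₃ < 2^{57000}.
- For i ≥ 4, it is less than D_i².

When Theorem 2.1(b) is used, we have i ≥ β + 1 ≥ 4, and $\log(20D_i)+D_i^\beta\le D_i^{\beta+1}\le D_i^{\,i}$.

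The second claim holds for i = 4 because 2^{57000} ≤ 2^{65536}/16. Inductively,
$$\log D_{i+1}=D_i^{\,i}\le 2^{\mathrm{tow}(i+1)/i}=\mathrm{tow}(i+2)^{1/i}\le \frac{\mathrm{tow}(i+2)}{(i+1)^2}.\qquad∎$$

By the first claim, |V_{i+1}|/D_{i+1} ≤ |V_i|/(20D_i). Consequently,
$$\sum_{i=2}^{h+1}\frac{|V_i|}{D_i}\ \le\ \frac{28m}{600}\cdot\frac{20}{19}\ <\ 0.0492\,m. \tag{3}$$

### The size of the construction

Since log\* n = h + 4, we have log n > tow(h+2). Proposition 3.1 gives
$$D_{h+1}\le n^{1/(h+1)^2}=\ell^{o(1)} .$$
For β < i ≤ h we have $2^{D_i^\beta}\le D_{h+1}$. So all the hypergraphs are built in polynomial time, and both W and m are at most ℓ^{1+o(1)}.

By (3), the layers contain at most 6m + mD_{h+1} ≤ ℓ^{1+o(1)} vertices. For large ℓ this is at most n. The whole reduction runs in polynomial time.

### Analysis of the reduction

**Lemma 3.2 (Yes-instance).** *If φ is satisfiable, some set of at most k centers has covering radius 1.*

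*Proof.* Take the 3m true literals of the assignment in Lemma 3.1. They cover V₁, the dummies, and all but at most δm clauses. Take each remaining clause as a center too.

For i = 2,…,h, add a cover of size at most M_i/D_i in every replica of 𝓗_i. These vertices cover V_{i+1}. By (3), the number of centers is at most 3m + 0.0001m + 0.0492m. Being an integer, it is at most k. ∎

**Lemma 3.3 (No-instance).** *If φ is unsatisfiable, every set of at most k centers has covering radius h + 1.*

*Proof.* Suppose that |S| ≤ k and that S has radius at most h. No arc enters a pair of complementary literals from outside, so S meets each of the 3m pairs.

Discard the dummy centers. Replace each center in a layer V_i with i ≥ 2 by a vertex of V₁ that reaches it along forward arcs. Call the resulting set S′. It lies in V₁, meets every pair, and has at most k vertices.

Every vertex of V_{h+1} is reachable from S′ along forward arcs. Indeed, a path of length at most h from V₁ to V_{h+1} must advance at every step, and a path that starts in a later layer has only forward arcs available.

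Let U_i be the set of vertices of V_i that are not reachable from S′ along forward arcs. We have just shown that U_{h+1} is empty. On the other hand, Lemma 3.1 gives
$$|U_2|\ge 0.4999\,m-9\cdot0.0493\,m=0.0562\,m .$$

A hyperedge contained in U_i is a vertex of U_{i+1}. Applying Corollary 2.1 to every replica of 𝓗_i, and accounting for the unused vertices, we get
$$|U_{i+1}|\ \ge\ |U_i|-W-|V_i|/D_i\qquad(2\le i\le h).$$
Summing, and using (3) and hW ≤ δm, yields
$$|U_{h+1}|\ \ge\ (0.0562-0.0001-0.0492)\,m\ >\ 0,$$
a contradiction. ∎

Since h + 1 = log\* n − 3, we arrive at the main theorem.

**Theorem 3.2.** *Fix a rational ε ∈ (0,1). There is a deterministic polynomial-time reduction that maps a 3CNF formula with ℓ clauses, for sufficiently large ℓ, to an Asymmetric k-Center instance with n = ⌈ℓ^{1+ε}⌉ points. The optimal radius is 1 if the formula is satisfiable, and log\* n − 3 otherwise.*

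*Consequently, suppose that a deterministic algorithm has approximation ratio smaller than log\* n − 3 for all large n. If it runs in polynomial time, then P = NP. If it runs in time $2^{O(n^{1-\varepsilon})}$, then ETH is false.*

*Proof.* The first statement follows from Lemmas 3.2 and 3.3 and the size bound. On these instances, the algorithm returns a solution of radius less than log\* n − 3 exactly when φ is satisfiable. It therefore decides 3SAT.

With the second running time, it does so in time $2^{O(\ell^{1-\varepsilon^2})}=2^{o(\ell)}$. By the sparsification lemma [12], ETH excludes time 2^{o(ℓ)} for formulas with ℓ clauses. ∎

## 4. A NEARLY MATCHING ALGORITHM

**Theorem 4.1.** *Given an integer j with 4 ≤ j ≤ log\* n, Asymmetric k-Center can be approximated deterministically within ratio j + 1 in time*
$$\mathrm{poly}(n)\sum_{0\le i\le n/\mathrm{tow}(j)}\binom ni .$$
*In particular, ratio log\* n + 1 is achievable in polynomial time. For large n, ratio log\* n − 4 is achievable in time 2^{o(n)}.*

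The two special cases are j = log\* n and j = log\* n − 5. Instances with n ≤ 16 are solved exactly.

We try each distance as the optimal radius r, and return the best solution found that has at most k centers. Consider the correct guess. Form the digraph with an arc (u,v) whenever c(u,v) ≤ r, including all loops. From now on, distances count arcs in this digraph, and Γ⁺ and Γ⁻ denote out- and in-neighborhoods. By the triangle inequality, it suffices to reach every vertex within j + 1 arcs.

For the analysis, fix an optimal solution O. For every v, fix a center p(v) ∈ O ∩ Γ⁻(v).

### Capturing centers

Start with C = ∅. The *level* of a vertex is its distance from C, possibly infinite. As long as there are a vertex a of level at least 3 and a vertex u with Γ⁻(a) ⊆ Γ⁺(u), add u to C.

Each addition lowers the level of p(a) from at least 2 to at most 1. When the process ends, the set O′ of optimal centers of level at least 2 therefore satisfies
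$$|C|+|O'|\le k. \tag{4}$$
Levels are now fixed. Let κ be the number of optimal centers of level at least 3. Note that p(v) ∈ O′ whenever v has level at least 3.

**Lemma 4.1.** *Let a have level at least 4. Then p(a) has level at least 3, and some center p′(a) ∈ O′ ∖ {p(a)} reaches a within distance 2.*

*Proof.* Every vertex of Γ⁻(a) has level at least 3. The capturing rule does not apply to a with u = p(a), so some w ∈ Γ⁻(a) lies outside Γ⁺(p(a)). Take p′(a) = p(w). ∎

The algorithm tries adding to C every set of at most n/tow(j) vertices. If κ ≤ n/tow(j), one such set consists of the optimal centers of level at least 3. This gives radius at most 3 with at most k centers. We may therefore assume that n < κ·tow(j).

### Recursive covering

Let H_x = 1 + 1/2 + … + 1/x. We recall the usual greedy estimate (cf. [5]). Suppose that κ vertices cover, within distance 1, a set of at most xκ vertices, where x is an integer. When u vertices remain uncovered, the next greedy choice covers at least ⌈u/κ⌉ of them. So the number of choices is at most
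$$\sum_{u=1}^{x\kappa}\frac1{\lceil u/\kappa\rceil}=\kappa H_x .$$

Let A₀ be the set of vertices of level at least 4. For i = 1,…,j−2, cover A_{i−1} greedily within distance 1, and let A_i consist of the chosen vertices of level at least 4. By Lemma 4.1, the greedy estimate applies in every round.

For i ≥ 5 we have H_{tow(i)} ≤ tow(i−1), so |A_{j−4}| ≤ 65536κ. Since H₆₅₅₃₆ < 12 and H₁₂ < 3.11, the set A = A_{j−2} satisfies
$$|A|\le 3.11\,\kappa. \tag{5}$$

Every vertex is reached within distance j − 2 from A or from a vertex of level at most 3. By (4), the following lemma therefore completes the proof of Theorem 4.1.

### The last three steps

**Lemma 4.2.** *One can find in polynomial time at most |O′| vertices that cover A within distance 3.*

*Proof.* The procedure has a selection stage and a merging stage.

*Selection.* Give vertices of level 2 cost 3, and vertices of higher level cost 2. Initially all elements of A are unassigned. A vertex v of level at least 2 is *eligible* if it reaches at least cost(v) unassigned elements within distance 2.

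While an eligible vertex exists, select one that minimizes its cost divided by the number of such elements. Assign those elements to it, and give each of them that quotient as its *price*. All these prices are at most 1. Let L be the set of elements left unassigned at the end, and give each of them price 1.

Let Y₂ and Y₃ be the sets of selected vertices of level 2 and of level at least 3, respectively. The total price is
$$\Pi=3|Y_2|+2|Y_3|+|L| .$$
We claim that Π ≤ 2|O′|.

For o ∈ O′, let A(o) be the set of a ∈ A with o ∈ {p(a),p′(a)}. Every element of A belongs to exactly two of these sets. List A(o) with its elements of L first, followed by the rest in reverse order of assignment.

The i-th element of this list has price at most min(1, cost(o)/i). This is clear for i < cost(o). For i ≥ cost(o), the vertex o is eligible for as long as that element is unassigned. So the element is eventually assigned, at price at most cost(o)/i.

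It follows that the total price of A(o) is at most
$$\frac27|A(o)|+\sum_{i\ge1}\max\Big\{0,\ \min\Big(1,\frac{\operatorname{cost}(o)}i\Big)-\frac27\Big\}.$$
For cost 2, the last sum equals 2H₆ − 1 − 12/7 < 2.19. For cost 3, it equals 3 + 3(H₁₀ − H₃) − 20/7 < 3.43. Summing over o and using (5),
$$2\Pi\le\frac47\cdot3.11\,\kappa+2.19\,\kappa+3.43\,(|O'|-\kappa)\le4|O'| .$$
This proves the claim.

*Merging.* Open every vertex of Y₂ as a center. The sets Y₃ and L are disjoint, since a selected vertex reaches itself. Call their members *items*.

For v ∈ Y₃, let B(v) = Γ⁻(v). For a ∈ L, let B(a) be the set of vertices that reach a within distance 2. Opening any vertex of an item's set B *serves* that item. For v ∈ Y₃ this covers the elements assigned to v within distance 3, and for a ∈ L it covers a. We serve all items in three steps.

1. While two unserved items, at least one of them in Y₃, have intersecting sets B, open a common vertex and mark these two items as served.
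2. Then do the same for pairs of unserved items of L.
3. Open each remaining item itself.

We count the opened vertices by paying three units for each. A member of Y₂, Y₃ or L holds 3, 2 or 1 units, respectively, and each center of O′ holds one unit. The total supply is Π + |O′| ≤ 3|O′|. The payments are as follows.

- A vertex of Y₂ pays for itself.
- A pair in step 1 holds at least three units.
- A pair in step 2 holds two units. It takes the unit of p(a) for one of its members a.
- An item v ∈ Y₃ in step 3 holds two units. It takes the unit of p(v).
- An item a ∈ L in step 3 holds one unit. It takes the units of p(a) and p′(a).

It remains to check that no unit of O′ is taken twice. Each center charged on behalf of an item lies in O′ and in that item's set B. The items of step 3 have pairwise disjoint sets B, so their charges are distinct.

Now consider a center p(a) charged in step 2. It lies in no B(a′) with a′ ∈ L ∖ {a}, since it has cost 2 and would otherwise still be eligible. It also lies in no B(v) for an item v ∈ Y₃ of step 3, since both a and v were unserved when step 1 ended. So it is charged only once.

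Hence at most |O′| vertices are opened. ∎
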